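\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Strategy-proof Mechanisms For Conflict-free Trades\\
In Tree-structured Housing Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper examines a housing market on an invitation tree in what looks like its easiest case, where no two agents request the same house. Top Trading Cycle with Diffusion (TTCD), proposed by Zhang and Tang, accepts requests between ancestors and descendants and among the organizer's invitees, and it grants them whenever they are conflict-free. We show that an individually rational and strategy-proof mechanism can give this guarantee if and only if every subtree rooted at depth two is a line or a star. On these trees we present a polynomial-time mechanism. On all other trees no such mechanism exists, so TTCD is manipulable there. We also characterize the feasible trees when requests are unrestricted. Randomization helps little: in the worst case over trees with $n$ agents, the best probability with which an individually rational and strategy-proof lottery grants conflict-free requests is $2^{-\Theta(n)}$.
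\end{abstract}

\section{Introduction}

In a housing market, agents exchange indivisible goods without money. When the participants are fixed, Top Trading Cycle (TTC) \cite{SS} solves the problem truthfully and efficiently. When they arrive through invitations, an agent may gain by leaving a friend out, and truthfulness, individual rationality and Pareto efficiency become incompatible \cite{KWTY}.

Zhang and Tang \cite{ZT} attribute this difficulty to competition between an inviter and an invitee for one house. Their mechanism, TTCD, lets agents request the houses of all their ancestors and descendants, and it intervenes only when such competition occurs. This design raises a question that comes before any rule for resolving competition. \emph{If nobody competes, can a truthful mechanism give everybody the house he requests?} We call this property unanimity. It constrains a mechanism only when all the requests can be met together.

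We answer the question for every tree. All the statements below concern individually rational and strategy-proof mechanisms.
\begin{itemize}
\item With the requests allowed by TTCD, unanimity is achievable exactly when every subtree rooted at depth two is a line or a star (Theorem~\ref{thm:rel}). One mechanism, Trading with Branch Menus, works on all these trees. Every other tree contains one of two obstructions with five agents. In particular, the claim in \cite{ZT} that TTCD is strategy-proof is incorrect.
\item With unrestricted requests, three families of trees remain feasible (Theorem~\ref{thm:free}). They include all lines, so a single chain of invitations needs no restriction on requests.
\item With the requests allowed by TTCD, the best probability of unanimity that a lottery can guarantee on the worst tree with $n$ agents is $2^{-\Theta(n)}$. On some trees, every lottery makes only $O(\log n)$ expected swaps in an instance where $n-O(\log n)$ agents could all move to their first choices (Theorem~\ref{thm:exp}).
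\item With unrestricted requests, the best probability is polynomially related to the reciprocal of a combinatorial width of the tree, provided that at least two agents have childless children and each has boundedly many (Theorem~\ref{thm:width}).
\end{itemize}

We discuss earlier work in Section~\ref{sec:lit} and set up the model in Section~\ref{sec:model}. The obstructions are in Section~\ref{sec:imp}, and the mechanism and the characterizations are in Section~\ref{sec:mech}. Section~\ref{sec:rand} evaluates lotteries, and Section~\ref{sec:con} closes with open problems.

\section{Literature Review}\label{sec:lit}

Shapley and Scarf \cite{SS} introduced housing markets and presented Gale's TTC. Roth \cite{RothA} proved that TTC is strategy-proof, and Ma \cite{Ma} characterized it by this property, individual rationality and Pareto efficiency. Ekici and Yenmez \cite{EY} recently characterized it by requirements on first and second choices. They also describe a result of Kamada and Yasuda that a form of unanimity conflicts with strategy-proofness when the length of cycles is capped. Our model has no cap, and the conflict comes from invitations.

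Mechanism design with invitations began with auctions \cite{Li}. Kawasaki et al.\ \cite{KWTY} brought it to housing markets, ruled out Pareto efficiency and a weakened core, and proposed a modified TTC for trees. You et al.\ \cite{You} added vacant houses. Yang et al.\ \cite{Yang} and Song et al.\ \cite{Song} studied general networks, with stability and optimality required only for fully connected groups.

The closest earlier argument is that of Song et al.\ \cite[Figures 2 and 6]{Song}, who exhibit two incompatible cycles, each of which can be destroyed by a member of the other. Their second example can be read as a failure of unrestricted unanimity on one network. It relies on requests between different branches, which TTCD forbids. Our first gadget for lotteries uses the same idea. Our obstructions for TTCD instead combine withheld invitations with false preferences. We are not aware of an earlier characterization of the trees that admit unanimity, or of earlier bounds on its probability.

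Two ingredients of our mechanism have earlier sources. On lines we use deferred acceptance with priority for owners. This is the NH4 rule \cite{AS,GK}, and a special case of the rules studied in \cite{CS}. On stars we follow requests with a stack, as in \cite{AS,Yang}, but we backtrack in favor of one designated agent.

\section{Model and Preliminaries}\label{sec:model}

Let $T$ be a tree rooted at an organizer $o$, whose other vertices form a set $N$ of $n$ agents. Agent $i$ owns a house $h_i$ and has a strict preference $\succ_i$ over all houses. The organizer owns no house and invites all his children, whom we call \emph{seeds}. Seeds have depth one. A \emph{branch} is a subtree rooted at an agent of depth two. A subtree is a \emph{line} if each of its agents has at most one child. It is a \emph{star} if all children of its root, the \emph{center}, are childless.

A \emph{market} is a set $S\subseteq N$ that contains the seeds and the parent of each of its other members. These are the sets that can result from invitation decisions. An \emph{instance} is a pair $(S,\succ)$. A \emph{mechanism} $x$ on $T$ assigns to every instance an allocation of the houses of $S$ to the agents of $S$, one house each. As in \cite{ZT}, the \emph{number of swaps} is the number of agents who change house.

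An agent's \emph{list} consists of the houses that he prefers to his own, in order. We identify houses with their owners in lists, so $i:(j,k)$ means $h_j\succ_i h_k\succ_i h_i\succ_i\cdots$. In an allocation, $i\to j$ means that $i$ receives $h_j$.

\subsection{Properties}

\begin{definition}[Individual Rationality]
A mechanism is individually rational (IR) if $x_i(S,\succ)\succeq_i h_i$ for every instance and every $i\in S$.
\end{definition}

A \emph{deviation} of $i$ from $(S,\succ)$ is an instance $(S',\succ')$ obtained by changing $\succ_i$, withholding some children of $i$, or both. A withheld child leaves the market together with his descendants.

\begin{definition}[Strategy-proof]
A mechanism is strategy-proof (SP) if $x_i(S,\succ)\succeq_i x_i(S',\succ')$ for every instance, every $i\in S$ and every deviation of $i$.
\end{definition}

Thus $T$ describes the possible connections. Since children are private information, any market of $T$ may be the true network.

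A \emph{request system} $A$ specifies for each agent $i$ a set $A_i\ni i$ of agents whose houses he may request. In an instance $(S,\succ)$, his \emph{request} is his favorite house owned by a member of $A_i\cap S$. The instance is \emph{conflict-free} if the agents of $S$ have distinct requests.

\begin{definition}[Unanimity]
A mechanism is unanimous for $A$ if it gives every agent his request in every conflict-free instance. It is fully unanimous if this holds with $A_i=N$ for all $i$.
\end{definition}

Two agents are \emph{relatives} if one is an ancestor of the other or both are seeds.

\begin{definition}[Unanimity for Relatives]
A mechanism is unanimous for relatives (UR) if it is unanimous for the system in which $A_i$ consists of $i$ and his relatives.
\end{definition}

Outside conflict-free instances, these properties place no restriction on who may receive which house.

We also use \emph{rules}, which allocate the houses of a fixed group without regard to invitations. A rule is \emph{truthful} if nobody gains by misreporting his preference. It is \emph{unanimous} if it assigns the members their first choices within the group whenever these are distinct. The \emph{menu} of an agent is the set of houses that he can obtain by some report, given the reports of the others. Under a truthful IR rule, his menu contains his own house, and he receives his favorite house in the menu.

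\section{Existing Mechanisms and Impossibility Results}\label{sec:imp}

\subsection{TTC, Modified TTC and TTCD}

In TTC, each agent points to his favorite remaining house, the resulting cycles trade and leave, and the process repeats. As a rule, TTC is IR, truthful \cite{RothA} and unanimous.

Modified TTC \cite{KWTY} lets an agent point only to his parent, himself and his descendants. On trees it is IR and SP, and it is unanimous for this request system.

TTCD \cite{ZT} lets an agent point to himself and all his relatives. It redirects an agent only after an ancestor and a descendant have pointed to the same house. In a conflict-free instance, its first round therefore grants all requests, so TTCD is UR. Zhang and Tang also consider the core for paths. On a line this implies Pareto efficiency, which is already incompatible with IR and SP for three agents \cite[Theorem 1]{ZT}.

\subsection{Deferred Acceptance}

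Suppose that every house has a strict priority order over the agents. An allocation is \emph{stable} if no agent prefers a house whose recipient has lower priority for it than he has. Deferred acceptance finds a stable allocation that every agent weakly prefers to all other stable allocations \cite{GS}, and it is truthful \cite{DF,RothB}.

\begin{definition}[Line Rule]
Given an ordered group, each house gives first priority to its owner and ranks the other agents in the given order. The line rule is deferred acceptance with these priorities.
\end{definition}

\subsection{Impossibility Results}

\begin{theorem}\label{thm:imp}
No mechanism on $T$ is IR, SP and unanimous for $A$ in either of the following cases.
\begin{enumerate}
\item Agent $b$ has two children $w,y$, agent $e$ is a proper ancestor of $b$, agent $a$ is outside the subtree of $e$, and $A$ allows all the requests in
\[
a:(w,e),\qquad e:(y,a),\qquad b:(a),\qquad w:(b),\qquad y:(b).
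\]
\item Agent $a$ is the parent of $b$, agent $b$ has two children $w,e$, agent $e$ has a child $t$, and $A$ allows all the requests in
\[
a:(w,e),\qquad b:(t,e),\qquad e:(a),\qquad w:(b),\qquad t:(b).
\]
\end{enumerate}
\end{theorem}

Proofs that do not appear in the text are in the Appendix. In case 1, suppose that $a$ is the parent of $e$. Then modified TTC allows every listed request except that of $b$ for $h_a$. This gives the following limit on any extension of modified TTC.

\begin{corollary}
Add one request to the system of modified TTC, from an agent with at least two children to an ancestor other than his parent. No IR and SP mechanism is unanimous for the resulting system.
\end{corollary}

\begin{example}[TTCD is manipulable]
Take the path $o,a,e,b$, give $b$ two children $w,y$, and use the lists of case 1. In the first round of TTCD, only the siblings $w$ and $y$ point to the same house, so nobody is redirected. The cycle $a\to w\to b\to a$ trades, and then $y$ and $e$ keep their houses. If $e$ withholds $b$, he exchanges with $a$ and is better off. This contradicts \cite[Lemma 3]{ZT}.
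\end{example}

\section{Trading with Branch Menus}\label{sec:mech}

We now construct a mechanism for trees whose branches are lines or stars. It needs a rule that protects the center of a star.

\begin{definition}[Star Rule]
Given a group with a center $b$, mark $b$ as visited and put him on a stack. Repeat the following steps until the search stops or the stack is empty.
\begin{enumerate}
\item If the top agent has exhausted his list, remove him from the stack. Otherwise, let $j$ be the next entry of his list.
\item If $j=b$, stop. If $j$ is unvisited, mark him as visited and put him on the stack. Otherwise, skip this entry.
\end{enumerate}
If the search stops, each agent on the stack receives the house of the agent above him, and the top agent receives $h_b$. Agents removed from the stack keep their houses. The unvisited agents run TTC among themselves.
\end{definition}

We divide the reported market into \emph{blocks}. The seeds form one block, whose rule is TTC. Each reported branch $B$ forms a block together with the seed above it. If $B$ is a line, this block uses the line rule, with the agents ordered by depth. Otherwise, it uses the star rule, with the root of $B$ as center.

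Only seeds belong to several blocks. To \emph{cut} the list of a seed at a house $g$ in a block means to keep only the houses of that block that he strictly prefers to $g$.

\begin{definition}[Trading with Branch Menus]
TBM deletes the houses of non-relatives from every list and proceeds as follows.
\begin{enumerate}
\item For each branch $B$, compute the menu $M_B$ of its seed in the block of $B$.
\item For each seed $s$, let $g_s$ be his favorite among $h_s$ and the houses in the menus of his branches. Run TTC on the seeds, with the list of each $s$ cut at $g_s$. Let $M_s$ be the menu of $s$ in this run.
\item For each branch $B$ with seed $s$, let $g_B$ be the favorite house of $s$ in $M_s$ and the menus of his other branches. Run the rule of the block of $B$, with the list of $s$ cut at $g_B$.
\item Execute all cycles of length at least two found in steps 2 and 3. All other agents keep their houses.
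\end{enumerate}
\end{definition}

The block rules are truthful, as shown below. Hence a house is in a menu exactly when the agent obtains it by listing it alone, and TBM runs in polynomial time. It uses only the reported market and need not know $T$.

As a running example, let seed $1$ have the line branch $3,4,5$, and let seed $2$ have a star branch with center $6$ and leaves $7,8$. The lists are
\[
1:(5,2),\quad 2:(1,7),\quad 3:(4),\quad 4:(1),\quad 5:(1,3),\quad 6:(8),\quad 7:(6),\quad 8:(2).
\]
The branch menus are $\{h_1,h_3,h_4,h_5\}$ and $\{h_2,h_6,h_7\}$. In step 2, the cut list of seed $1$ is empty, so the seeds do not trade. Step 3 finds the cycles $1\to5\to3\to4\to1$ and $6\to8\to2\to7\to6$.

\subsection{Properties of TBM}

\begin{lemma}\label{lem:line}
The line rule is IR, truthful and unanimous. Adding an agent and his house at the end of the order makes no earlier agent worse off.
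\end{lemma}

\begin{proof}
Stability implies IR, since owners have first priority. Truthfulness is that of deferred acceptance. If first choices are distinct, assigning them is stable and best for everybody.

Take the outcome for the smaller group, and give the new agent his own house. He has first priority for this house and last priority for every other house, so the allocation is stable in the larger group. Every agent weakly prefers the outcome of deferred acceptance to it.
\end{proof}

\begin{lemma}\label{lem:star}
The star rule is IR, truthful and unanimous. The center weakly prefers his house to any house that he receives in an allocation within a subgroup that is IR for the other members.
\end{lemma}

\begin{lemma}\label{lem:sp}
If every branch of $T$ is a line or a star, TBM outputs an allocation and is IR and SP.
\end{lemma}

\begin{proof}
(\textbf{Feasibility and IR.}) The menus of a seed $s$ in different blocks have only $h_s$ in common. In each block, his list is cut at the best house among $h_s$ and his other menus. He therefore moves in a block exactly when its menu contains his favorite house in the union of all his menus, and that house is not $h_s$. This happens in at most one block. Hence the executed cycles are disjoint, and $s$ receives his favorite house in the union. Everybody receives his own house or a house on his list.

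(\textbf{Seeds.}) A menu $M_B$ depends only on the reports in $B$. The menu $M_s$ depends only on the cut lists of the other seeds, which are determined by their reports and their branches. Thus $s$ cannot change any of his menus by misreporting his preference. Withholding a child only removes a menu from the union.

(\textbf{Other agents.}) By the same observation, $g_B$ does not depend on the reports in $B$. An agent of $B$ therefore faces a seed whose list is fixed, apart from the absence of withheld houses. If $B$ is a line, withholding leaves an initial segment of the order, and Lemma~\ref{lem:line} excludes a gain from any deviation. Otherwise, $B$ is a star. Its leaves can only misreport preferences, which does not help by Lemma~\ref{lem:star}. Any deviation of its center, including one that turns $B$ into a line, produces an allocation within a subgroup that is IR for the other members. The last part of Lemma~\ref{lem:star} excludes a gain.
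\end{proof}

\begin{lemma}\label{lem:ur}
If every branch of $T$ is a line or a star, TBM is UR.
\end{lemma}

\subsection{The Feasible Trees}

\begin{theorem}\label{thm:rel}
A tree admits an IR, SP and UR mechanism if and only if each of its branches is a line or a star.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:sp} and~\ref{lem:ur} give sufficiency. Suppose that a branch is neither a line nor a star. It contains an agent $b$ with at least two children. If $b$ has depth at least three, apply case 1 of Theorem~\ref{thm:imp}, with $e$ his parent and $a$ his grandparent. Otherwise, $b$ is the root of the branch and has a grandchild, so case 2 applies. In both cases, all the requests are between relatives.
\end{proof}

\begin{theorem}\label{thm:free}
A tree admits an IR, SP and fully unanimous mechanism if and only if one of the following holds.
\begin{enumerate}
\item At most one seed has children, and his subtree is a line.
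\item Exactly one seed has children, and his subtree is a star.
\item There is only one seed, he has only one branch, and it is a star.
\end{enumerate}
\end{theorem}

\section{Evaluations of Randomized Mechanisms}\label{sec:rand}

On the remaining trees, the organizer might settle for granting conflict-free requests with good probability. We evaluate this option by worst-case bounds.

A \emph{lottery} assigns a distribution over allocations to every instance. It is IR if every allocation in its support is IR. It is SP if, for every house $h$, no deviation of an agent increases his probability of receiving a house that he weakly prefers to $h$. It is \emph{$p$-unanimous} for $A$ if, in every conflict-free instance, it grants all requests with probability at least $p$.

Let the \emph{width} $W(T)$ be the largest number of markets of which none contains another. Clearly $W(T)\le 2^n$.

\begin{lemma}\label{lem:chain}
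For every tree $T$ and every request system, some distribution over deterministic IR and SP mechanisms is $1/W(T)$-unanimous.
\end{lemma}

\begin{proof}
By Dilworth's theorem \cite{Dil}, a finite partial order whose largest antichain has size $W$ can be partitioned into $W$ chains. Apply it to the markets under inclusion, and choose a chain uniformly at random. Order $N$ so that every market of the chain is an initial segment. Delete disallowed requests from the lists, and run the line rule on the longest initial segment contained in the reported market. The other agents keep their houses.

Withholding can only shorten this segment, so Lemma~\ref{lem:line} gives IR and SP. With probability $1/W(T)$, the reported market belongs to the chosen chain, and then conflict-free requests are granted.
\end{proof}

An exponentially small probability is unavoidable, even for requests between relatives.

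\begin{theorem}\label{thm:exp}
Let $k\ge1$ and $n\ge5k+1$. There is a tree with $n$ agents on which every IR and SP lottery has an instance with the following properties.
\begin{enumerate}
\item There are $n-k$ participants. Their first choices in the market are distinct, and each is the house of a proper ancestor or descendant.
\item The lottery assigns these choices with probability at most $2^{-k}$, and its expected number of swaps is at most $2k+n2^{-k}$.
\end{enumerate}
\end{theorem}

Taking $k=\lfloor(n-1)/5\rfloor$ and using Lemma~\ref{lem:chain}, the best probability of unanimity for relatives on the worst tree is $2^{-\Theta(n)}$. For $n\ge26$, we may instead take $k=\lceil\log_2n\rceil$. Then TTCD moves all $n-k$ participants to their first choices, whereas the lottery makes at most $2k+1$ expected swaps.

For unrestricted requests, we obtain bounds on each individual tree. Let $u(T)$ be the supremum of the $p$ for which an IR and SP lottery is $p$-unanimous with $A_i=N$ for all $i$.

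\begin{theorem}\label{thm:width}
Suppose that exactly $m\ge2$ agents of $T$ have a childless child, and that each has at most $\Delta$ childless children. Then
\[
\frac1{W(T)}\ \le\ u(T)\ \le\ \min\Big\{2^{-\lfloor m/2\rfloor},\ W(T)^{-1/(11\Delta+2)}\Big\}.
\]
\end{theorem}

The order $1/\Delta$ of the exponent is optimal. Take two seeds, $b$ with $\Delta$ childless children and $v$ with one childless child $v'$, and toss a fair coin. On heads, run the star rule with center $b$ on the market without $v'$. On tails, run it on the whole market if $v'$ is present, and make no trade otherwise. Both mechanisms are IR and SP, so $u(T)=1/2$, while $W(T)=2^{\Theta(\Delta)}$.

\section{Conclusion}\label{sec:con}

We have determined the trees on which conflict-free requests can be granted by an IR and SP mechanism, both for the requests of TTCD and for unrestricted requests. On the other trees, no way of resolving competition restores truthfulness, because the trades made in conflict-free instances already create incompatible entitlements in larger markets. These entitlements can be multiplied, which explains the exponential loss for lotteries.

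It remains open to characterize all feasible request systems between those of modified TTC and TTCD, and to determine the base of the exponential in Theorem~\ref{thm:exp}.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:imp}}

\begin{proof}
Suppose that such a mechanism exists. Let $S$ be the smallest market containing the five agents. All other agents have empty lists, so they keep their houses. By SP, if a deviation gives an agent the first house on his list, then he receives that house without deviating.

(\textbf{Case 1.}) Let $P$ be the profile
\[
a:(w,e),\qquad e:(y),\qquad b:(a),\qquad w:(b),\qquad y:(b).
\]

First, change the list of $a$ in $P$ to $(w)$. If $b$ withholds $y$, the instance is conflict-free, with the cycle $a\to w\to b\to a$. Hence $b$ receives $h_a$ in $S$ as well, and IR forces $a$ to receive $h_w$ there. By SP for $a$, he receives $h_w$ at $(S,P)$.

Second, change only the list of $e$ in $P$, to $(y,a)$. If $b$ withholds $w$, the instance is conflict-free, with the cycle $a\to e\to y\to b\to a$. Hence $b$ receives $h_a$ in $S$. If instead $e$ withholds his child on the path to $b$, the instance is conflict-free, with the cycle $a\to e\to a$. Hence $e$ receives $h_y$ or $h_a$ in $S$, and it must be $h_y$. By SP for $e$, he receives $h_y$ at $(S,P)$.

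Both $w$ and $y$ thus give up their houses at $(S,P)$. By IR, both must receive $h_b$, a contradiction.

(\textbf{Case 2.}) Let $P$ be the profile in the statement. If $b$ withholds $w$, the instance is conflict-free, with the cycles $a\to e\to a$ and $b\to t\to b$. Hence $b$ receives $h_t$ at $(S,P)$.

Change the list of $a$ to $(w)$. If $e$ withholds $t$, the instance is conflict-free, with the cycle $b\to e\to a\to w\to b$. Hence $e$ receives $h_a$ in $S$, and IR forces $a$ to receive $h_w$. By SP for $a$, he receives $h_w$ at $(S,P)$. Now both $t$ and $w$ must receive $h_b$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:star}}

\begin{proof}
IR is immediate. Suppose that first choices are distinct. The search follows the cycle of first choices through $b$, or ends at once if the list of $b$ is empty. TTC then executes the other cycles. This proves unanimity.

The search does not read the list of an agent $i$ before visiting him. If it never visits him, his report does not affect the set of unvisited agents, and TTC is truthful on that set.

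Suppose that $i$ is visited. Let $U$ be the set of agents who are unvisited just after this happens. Draw an arc from every agent to each entry of his list. Let $Y\subseteq U$ consist of the agents with a directed path to $b$ whose vertices other than $b$ lie in $U$. Neither $U$ nor $Y$ depends on the report of $i$. We claim that $i$ receives his favorite house owned by $Y\cup\{b,i\}$, which proves truthfulness.

No agent of $U\setminus Y$ has an arc to $Y\cup\{b\}$. So while $i$ reads entries outside $Y\cup\{b\}$, the search visits only agents of $U\setminus Y$ and returns to $i$. If his list has no other entry, he keeps $h_i$. Otherwise, let $j$ be its first entry in $Y\cup\{b\}$. If $j=b$, he receives $h_b$.

If $j\in Y$, take a path $j=j_0,j_1,\dots,j_r,b$ with all $j_l\in Y$. These agents are still unvisited when $i$ reads $j$. Suppose that $j$ is later removed from the stack. By then, every agent visited after $j$ has been removed too. An agent is removed only after all entries of his list have been visited, so by induction $j_0,\dots,j_r$ have all been removed. This is impossible, because the search stops when $j_r$ reads $b$. Hence the search stops with $j$ directly above $i$, and $i$ receives $h_j$. The claim follows.

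For $i=b$, the set $Y$ contains all other agents with a directed path to $b$. Suppose that $b$ receives $h_j\ne h_b$ in an allocation within a subgroup that is IR for the other members. The rest of his cycle is a path from $j$ to $b$, so $j\in Y$. This proves the last assertion.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ur}}

\begin{proof}
In a conflict-free instance, the requests form disjoint cycles. The only relative of an agent of a branch $B$ outside $B$ is its seed. A cycle passes through this seed at most once, so every cycle lies within a block. Call a seed \emph{engaged} in a block if his cycle lies in that block and has length at least two. A seed who is engaged nowhere has an empty list.

Suppose that $s$ is engaged in the block of $B$. If he lists his request alone, first choices in that block are distinct. Its rule is unanimous, so his request belongs to $M_B$. His cut list in step 2 is therefore empty.

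A seed engaged in the block of seeds strictly prefers his request to $g_s$, so it stays first on his list in step 2. First choices in that step are thus distinct, and TTC executes exactly the requested cycles among seeds. In particular, the request of such a seed $s$ belongs to $M_s$.

Consequently, in step 3 the list of a seed begins with his request in the block where he is engaged, and is empty in every other block. First choices are distinct in each block, and its rule executes exactly the requested cycles within it.
\end{proof}

\subsection{Rings of Gadgets}

The remaining proofs share one construction. Fix an IR and SP lottery. We use SP only through the following consequence.
\begin{itemize}
\item[($*$)] No deviation increases an agent's probability of receiving the first house on his list.
\end{itemize}

A \emph{gadget} is a set of agents with prescribed lists, one of whom is its \emph{entry}. A \emph{ring} is a cyclic sequence of disjoint gadgets. The \emph{exit} of a gadget is the house of the entry of the next gadget, or of its own entry if it is the only gadget. The lists of a gadget contain only its exit and its members other than the entry. Agents outside the ring have empty lists.

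Consider an IR allocation in a ring with at least two gadgets. If one gadget takes its exit, the next gadget loses a house and must receive one from outside, which can only be its own exit. So in any ring either all exits are taken or none is. In the first case, the ring is \emph{active}, and every entry moves.

Each gadget has a \emph{full} state and some number $d$ of \emph{reduced} states. When all gadgets are full, the market is the smallest one containing them. A reduced state removes some agents of the gadget and may shorten one of its lists. In our applications, no removed agent is a seed or an ancestor of a remaining agent, so every combination of states is an instance.

We verify two properties for each gadget below.
\begin{itemize}
\item[(R1)] In a reduced state, the first choices among the houses present form a path from the entry to the exit, together with cycles, possibly of length one, on the other agents.
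\item[(R2)] Fix any states of the other gadgets. Let $q$ be the probability that the ring is active when this gadget is full, and let $q_1,\dots,q_d$ be the corresponding probabilities for its reduced states. Then $q\ge q_1+\dots+q_d$.
\end{itemize}

\begin{lemma}\label{lem:ring}
Suppose that the gadgets of a ring satisfy (R1) and (R2) and have $d_1,\dots,d_r$ reduced states. Then some instance in which all gadgets are reduced is active with probability at most $1/(d_1\cdots d_r)$. Its first choices are distinct, and assigning them makes the ring active.
\end{lemma}

\begin{proof}
Start with all gadgets full and apply (R2) to each gadget in turn. The probabilities of activity in the $d_1\cdots d_r$ completely reduced instances sum to at most one. The last assertion follows from (R1).
\end{proof}

\paragraph{Relay.}
A single agent lists only the exit. The only reduced state equals the full state. Both properties are immediate. We use relays only in rings that contain other gadgets.

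\paragraph{Gadget I ($d=2$).}
Take distinct agents $z$ and $v$, with childless children $z'$ and $v'$ respectively. The entry is $z$, and the lists are
\[
z:(v',v),\qquad v:(z'),\qquad z':(\text{exit}),\qquad v':(\text{exit}).
\]
State 1 removes $z'$ and has the path $z\to v'\to\text{exit}$, while $v$ requests his own house. State 2 removes $v'$ and has the path $z\to v\to z'\to\text{exit}$. This gives (R1).

In state 1, activity means that $v'$ takes the exit, so $z$ receives $h_{v'}$. Agent $z$ reaches this state from the full state by withholding $z'$. By ($*$), he receives $h_{v'}$ with probability at least $q_1$ in the full state. In the same way, $v$ receives $h_{z'}$ with probability at least $q_2$ there. The first event forces $v'$ to take the exit, and the second forces $z'$ to take it. They are disjoint and imply activity, which gives (R2).

\paragraph{Gadget II (any $d\ge1$).}
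Take two downward paths, neither of which contains an ancestor of an agent of the other. From top to bottom, name their agents
\[
a_1,c_1,a_2,c_2,\dots,a_d,c_d\qquad\text{and}\qquad z,b_d,b_{d-1},\dots,b_1.
\]
The entry is $z$, and the lists are
\[
z:(c_d,\dots,c_1),\qquad c_j:(b_j),\qquad b_j:(a_j),\qquad a_j:(a_{j-1})\ \ (j>1),\qquad a_1:(\text{exit}).
\]
State $j$ removes the agents below $c_j$ and those below $b_j$. It has the path $z\to c_j\to b_j\to a_j\to\dots\to a_1\to\text{exit}$. The other agents present list only absent houses. This gives (R1).

Only $z$ lists $c_j$, and only $c_j$ lists $b_j$. Hence, in any IR allocation, the events $z\to c_j$, $c_j\to b_j$ and $b_j\to a_j$ are equivalent. Call this event $E_j$. In state $j$, activity implies $E_j$, since $c_l$ cannot move for $l<j$. Starting from state $j$, restore the agents below $c_j$ and then those below $b_j$. By ($*$) for $c_j$ and then for $b_j$, the probability of $E_j$ does not decrease. In the full state, the events $E_j$ are disjoint and imply activity, which gives (R2).

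\paragraph{Gadget III ($d=2$).}
Take agents $a,b,e,w,t$ placed as in case 2 of Theorem~\ref{thm:imp}, with $w$ and $t$ childless. The entry is $b$, and the lists are
\[
a:(w,e),\qquad b:(t,e),\qquad e:(a),\qquad w:(\text{exit}),\qquad t:(\text{exit}).
\]
State 1 removes $w$. It has the path $b\to t\to\text{exit}$ and the cycle $a\to e\to a$. State 2 removes $t$ and shortens the list of $a$ to $(w)$. It has the path $b\to e\to a\to w\to\text{exit}$. This gives (R1).

In state 1, activity means that $t$ takes the exit, so $b$ receives $h_t$. By ($*$) for $b$, he receives $h_t$ with probability at least $q_1$ in the full state.

In state 2, activity implies that $b$ receives $h_e$, and so $e$ receives $h_a$. Restore $t$, keeping the short list of $a$. By ($*$) for $e$, he still receives $h_a$ with probability at least $q_2$. Whenever he does, $a$ receives $h_w$. Now restore the list of $a$. By ($*$) for $a$, he receives $h_w$ with probability at least $q_2$ in the full state.

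The event $b\to t$ forces $t$ to take the exit, and the event $a\to w$ forces $w$ to take it. They are disjoint and imply activity, which gives (R2).

\subsection{Proof of Theorem~\ref{thm:exp}}

\begin{proof}
Let $r=n-5k\ge1$. Start with the path
\[
o,\ z_1,\dots,z_r,\ a_1,b_1,\ a_2,b_2,\ \dots,\ a_k,b_k.
\]
Give each $b_j$ two additional children $w_j,e_j$, and give $e_j$ a child $t_j$. Let $G_j$ be Gadget III on $a_j,b_j,e_j,w_j,t_j$. Form the ring $z_1,\dots,z_r,G_k,G_{k-1},\dots,G_1$, in which each $z_l$ is a relay.

The exit of a relay belongs to one of his descendants. The exit of $G_j$ belongs to $b_{j-1}$, or to $z_1$ if $j=1$, who is an ancestor of $w_j$ and $t_j$. Thus all lists contain only ancestors and descendants.

Take the instance given by Lemma~\ref{lem:ring}. Exactly one agent of each $G_j$ is absent, and no participant has his own house as first choice. The ring is active with probability at most $2^{-k}$. When it is inactive, the relays, the entries $b_j$ and the agents $w_j,t_j$ keep their houses, so at most $2k$ agents move. The expected number of swaps is therefore at most $2k+n2^{-k}$.
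\end{proof}

\subsection{Proof of Theorem~\ref{thm:width}}

\begin{proof}
Write $u=u(T)$ and $W=W(T)$. The lower bound is Lemma~\ref{lem:chain}. Pair up the agents who have a childless child, and form a ring of $\lfloor m/2\rfloor$ copies of Gadget I. Since $m\ge2$, Lemma~\ref{lem:ring} gives
\begin{equation}\label{eq:m}
1/u\ \ge\ 2^{\lfloor m/2\rfloor}\ \ge\ 2^{m/3}.
\end{equation}

Ignore the childless seeds, who belong to every market. The other agents form a forest with $\ell\le\Delta m$ leaves. Divide it into \emph{segments}, the maximal downward paths in which every agent but the last has exactly one child. Each segment ends at a leaf or at an agent with at least two children, so there are fewer than $2\ell$ segments.

A market is determined by its members who have no child in it. These members lie in distinct segments, none of which contains an ancestor of an agent of another. Group the markets by this set of segments. There are at most $4^\ell$ groups.

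Consider a group whose segments have sizes $s_1\ge\dots\ge s_r$, where $r\le\ell$. Two markets of the group that end at the same agents in segments $2,\dots,r$ are nested. An antichain therefore contains at most $s_2\cdots s_r$ markets of the group. Hence some group satisfies $s_2\cdots s_r\ge W/4^\ell$.

For this group, pair segments $2j-1$ and $2j$ for $1\le j\le\lfloor r/2\rfloor$. If $s_{2j}\ge2$, place Gadget II on the pair with $d_j=\lfloor s_{2j}/2\rfloor$. It fits because $2d_j\le s_{2j-1}$ and $d_j+1\le s_{2j}$. If $s_{2j}=1$, place no gadget and set $d_j=1$. In both cases $d_j\ge s_{2j}/3$. By Lemma~\ref{lem:ring}, or trivially if no gadget was placed,
\[
\frac1u\ \ge\ \prod_j d_j\ \ge\ 3^{-\ell/2}\prod_j s_{2j}\ \ge\ 3^{-\ell/2}(s_2\cdots s_r)^{1/2}\ \ge\ \Big(\frac{W}{12^\ell}\Big)^{1/2}.
\]
Since $12^3<2^{11}$, inequality \eqref{eq:m} gives $12^\ell\le(2^{m/3})^{11\Delta}\le u^{-11\Delta}$. Therefore $W\le u^{-(11\Delta+2)}$.
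\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

\begin{proof}
(\textbf{Sufficiency.}) In case 1, order the childless seeds first and then the line from top to bottom. Every market is an initial segment, so the line rule has the required properties by Lemma~\ref{lem:line}.

In cases 2 and 3, run the star rule on the whole market, using the center of the star. By Lemma~\ref{lem:star}, it is IR and unanimous, nobody gains from a false preference, and the center gains from no deviation. The only other agent who can withhold a child is the seed in case 3. He is then alone and keeps his house, which is no gain by IR.

(\textbf{Necessity.}) If two agents have childless children, Theorem~\ref{thm:width} gives $u(T)\le1/2$, so no such mechanism exists. If no agent has one, all agents are seeds and case 1 holds.

Otherwise, exactly one agent $b$ has childless children. The tree then consists of the path from $o$ to $b$, the childless children of $b$, and possibly some childless seeds. If $b$ has one child, case 1 holds. If $b$ is a seed, case 2 holds.

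Suppose finally that $b$ has at least two children and that his parent $e$ is an agent. If some agent $a$ lies outside the subtree of $e$, case 1 of Theorem~\ref{thm:imp} excludes the mechanism. If not, $e$ is the only seed and case 3 holds.
\end{proof}

\end{document}
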